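# The Sample Complexity of Adversarial Collaborative Filtering with Personalized Magnitudes

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial Collaborative Filtering (ACF) perturbs embeddings during training, and PamaCF gives each user an individual perturbation magnitude. We ask what these magnitudes guarantee on unseen data, for dot-product models trained on i.i.d. pairwise comparisons. If each user's training comparisons survive perturbations of a fraction $\rho_u$ of that user's norm, the model obeys a generalization bound free of dimension and item norms. We determine the minimax rate, up to a constant, for every profile $(\rho_u)$.

We then construct rank-one graded preferences on $N$ users and items for which magnitudes proportional to user norms need $O(N)$ comparisons. If the magnitudes are instead fixed within a factor of four of one another, and the dimension is at least $N$, every global minimizer keeps a constant error after order $N^2$ comparisons, at every positive weight decay. Finally, for fixed $\rho$ and any distribution that some embedding ranks $\rho$-robustly, we learn a possibly intransitive comparison predictor in polynomial time from $N\operatorname{polylog}N$ samples.

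## 1 Introduction

Collaborative Filtering (CF) models are commonly trained on pairwise comparisons with the Bayesian Personalized Ranking (BPR) loss [2]. Adversarial Personalized Ranking (APR) [3] adds the loss incurred under a perturbation of the embeddings, using one magnitude for all users.

Zhang et al. [1] analyze this procedure in a Gaussian single-item model. They find that the largest admissible magnitude of a user grows with the norm of the user's embedding. Their method, PamaCF, passes this norm through a sigmoid to obtain a personalized magnitude. The error in their theorems is measured on a rating that belongs to the training set.

For unseen data, the existing bound for ACF grows with the norm of all parameters [4], as do the classical bounds for norm-regularized CF [5, 6]. Such bounds cannot distinguish adversarial training from weight decay. We therefore study three questions:

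i. *How many comparisons does a given profile of personalized magnitudes require?*

ii. *Can personalization achieve something that weight decay cannot?*

iii. *Can the same preferences be learned efficiently?*

The answers depend on the ratio $\rho_u$ of a user's magnitude to that user's norm. A perturbation of the user affects a comparison in proportion to the distance between the two items. Hence robustness is a condition on angles, and it can hold for coarse and very fine distinctions at once. For $n$ users, $m$ items and $M$ i.i.d. comparisons, our contributions are as follows.

- We prove that the minimax excess error over the best robust error is of order $\min\{1,\sqrt{\Lambda(\rho)/M}\}$, for an explicit capacity $\Lambda$. For a common ratio, $\Lambda\asymp\min\{(n+m)/\rho^2,\ nm\}$. For robustly realizable data, we deduce a guarantee under poisoning.
- We prove a linear-versus-quadratic separation between proportional magnitudes and weight decay, for global minimizers in high dimension. The lower bound covers BPR, APR, and any magnitudes produced by PamaCF's rule and then held fixed. It uses graded comparisons. For complete like/dislike data, we show that the gain in margin is at most logarithmic.
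- We give a polynomial-time improper learner with nearly linear sample complexity, for data that are robustly realizable at a fixed common ratio.

## 2 Preliminary

**Collaborative Filtering.** Let $m\ge2$ and $N=n+m$. A triple $t=(u,i,j)$, with $i\ne j$, records that user $u$ prefers item $i$ to item $j$. The sample consists of $M$ independent triples from an arbitrary distribution $\mathcal D$. Parameters $\Theta=(U,V)$ assign vectors $\mathbf u,\mathbf v_i\in\mathbb R^d$. We write
$$z_t=\langle\mathbf u,\mathbf v_i-\mathbf v_j\rangle,\qquad \operatorname{err}(\Theta)=\mathbb P_{t\sim\mathcal D}[z_t\le0].$$

**Adversarial Collaborative Filtering.** As in Algorithm 1 of [1], each triple receives its own perturbations, with the magnitude $\epsilon_u$ of its user. We take the exact worst case:
$$z_t^{\rm adv}=\min_{\|\Delta_u\|,\|\Delta_i\|,\|\Delta_j\|\le\epsilon_u}\langle\mathbf u+\Delta_u,\ \mathbf v_i+\Delta_i-\mathbf v_j-\Delta_j\rangle .$$
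With $\ell(z)=\ln(1+e^{-z})$, adversarial weight $\lambda>0$ and weight decay $\mu\ge0$, the loss is
$$\mathcal L(\Theta)=\sum_t\big[\ell(z_t)+\lambda\,\ell(z_t^{\rm adv})\big]+\frac\mu2\|\Theta\|^2,\tag{1}$$
where $\|\Theta\|^2=\|U\|_F^2+\|V\|_F^2$.

**Magnitudes.** Magnitudes are *proportional* if $\epsilon_u=\rho_u\|\mathbf u\|$ for constants $\rho_u\in(0,1)$. They are *comparable* if they are fixed numbers in $[\epsilon/4,\epsilon]$ for some $\epsilon\ge0$. BPR is the case $\epsilon=0$, and APR is the case $\epsilon_u\equiv\epsilon$. PamaCF uses $\epsilon\cdot\operatorname{sig}(\|\mathbf u\|/\overline{\|\mathbf u\|}-1)$, where the bar denotes the average over users. These values lie in $[\epsilon/4,\epsilon]$ because $\operatorname{sig}(-1)>1/4$.

Unless stated otherwise, $c$ and $C$ are positive absolute constants. Related work is discussed in Appendix A.

## 3 Theoretical Understanding of Generalization in ACF

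**Definition 1 (Robust Error).** For $\rho\in(0,1)^n$, a triple is *$\rho$-robust* if
$$z_t>\rho_u\|\mathbf u\|\,\|\mathbf v_i-\mathbf v_j\|.$$
Let $\operatorname{err}_\rho(\Theta)$ be the probability that a triple is not $\rho$-robust, and let $\widehat{\operatorname{err}}_\rho(\Theta)$ be the corresponding fraction of the sample. We call $\mathcal D$ *$\rho$-realizable* if $\operatorname{err}_\rho(\Theta)=0$ for some $\Theta$.

Equivalently, a robust triple stays correctly ranked whenever $\mathbf u$ moves by at most $\rho_u\|\mathbf u\|$.

### 3.1 What Do Personalized Magnitudes Guarantee?

**Definition 2 (Capacity).** Let $w_u=\min\{m,\lceil\rho_u^{-2}\rceil\}$. Let $h$ be the h-index of these numbers, that is, the largest integer such that at least $h$ users have $w_u\ge h$. Define
$$\Lambda(\rho)=\sum_u w_u+mh .$$

**Theorem 1.** *For every $\mathcal D$, with probability at least $1-\delta$, the following holds simultaneously for all dimensions $d$, all $\Theta$ and all $\rho\in(0,1)^n$:*
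$$\operatorname{err}(\Theta)\le\widehat{\operatorname{err}}_\rho(\Theta)+C\sqrt{\frac{\Lambda(\rho)+\ln(1/\delta)}{M}} .$$

**Theorem 2.** *For every $\rho\in(0,1)^n$, every $M$ and every learning algorithm, there is a distribution on which the algorithm's expected error is at least*
$$\inf_{d,\Theta}\operatorname{err}_\rho(\Theta)+c\min\Big\{1,\sqrt{\Lambda(\rho)/M}\Big\}.$$

Both proofs are in Appendix C.1. Together they show that minimizing $\widehat{\operatorname{err}}_\rho$ is minimax optimal up to a constant. Each user costs $w_u$ comparisons and each item costs $h$. Thus a few users with tiny ratios do little harm, because they raise the h-index by at most their number.

The ratios in Theorem 1 may be chosen after training, so the bound applies to the output of any method. It also gives a guarantee for the loss (1) on poisoned data.

**Corollary 1.** *Let $\mathcal D$ be $\rho$-realizable in dimension $d$. After seeing the sample, an attacker adds fake users with $M'$ triples in total. Consider (1) on all triples, in dimension $d$, with $\mu=0$ and proportional magnitudes. The fake users may have any ratios. With probability at least $1-\delta$, every $\Theta$ with $\mathcal L(\Theta)\le\inf\mathcal L+\tau M$ satisfies*
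$$\operatorname{err}(\Theta)\le\frac{\tau}{\lambda\ln2}+\frac{1+\lambda}{\lambda}\cdot\frac{M'}{M}+C\sqrt{\frac{\Lambda(\rho)+\ln(1/\delta)}{M}},$$
*where $\Lambda$ counts only genuine users.*

### 3.2 Can Weight Decay or Comparable Magnitudes Do the Same?

**Theorem 3.** *For every $\lambda>0$ there is $c_\lambda>0$ with the following property. For each power of two $L\ge2$, there is a distribution on $2L$ users and $4L$ items that is $\rho$-realizable in dimension one for every $\rho$. Suppose that*
$$L\ln^4L\le M\le L^2/2,\qquad d\ge\min\{L+1,\ (M/L)\ln L\}.$$
*Then, with probability $1-o(1)$ as $L\to\infty$, simultaneously for all comparable magnitudes:*

*(a) for every $\mu>0$, every global minimizer of (1) has error at least $c_\lambda$;*

*(b) for $\mu=0$, there are embeddings with arbitrarily small loss and error at least $c_\lambda$.*

The proof is in Appendix C.2. On the same distribution, take $\epsilon_u=\|\mathbf u\|/2$ and $\mu=0$. Then $\Lambda\le24L$ and $\inf\mathcal L=0$. By Corollary 1, every embedding with sufficiently small loss has error $O(\sqrt{L/M})$ with high probability, in every dimension. So the sigmoid in PamaCF discards a property of proportional magnitudes that can save a factor of order $N$ in data.

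In this construction, a user ranks the same item above some items and below others. If users only divide the items into liked and disliked sets, robustness is much closer to an ordinary margin.

**Theorem 4.** *Let each user have a nonempty proper subset $S_u$ of the items. Suppose that some $\Theta$ makes every triple with $i\in S_u$ and $j\notin S_u$ robust at a common ratio $\rho$. Then there are embeddings in the unit ball of some dimension for which all these triples satisfy*
$$z_t\ge\frac{2\rho}{\pi\lceil\log_2m\rceil}.$$
*For fixed $\rho$, the order $1/\log m$ cannot be improved in general.*

The proof is also in Appendix C.2.

## 4 Methodology

The loss (1) is not convex, and Theorem 3 rules out the usual convex substitute, BPR with a nuclear-norm penalty. The difficulty is that the compared items may be separated at many different scales.

We handle this by partitioning the items into groups that are well connected by comparisons. Inside such a group, one scale accounts for a noticeable share of the comparisons, and a semidefinite program (SDP) can exploit it. Accordingly, we use predictors of the form
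$$f(u,i,j)=\tfrac12\,\mathbb I[i\text{ and }j\text{ lie in the same part}]\ \langle\mathbf a_u,\mathbf b_i-\mathbf b_j\rangle,\qquad\|\mathbf a_u\|,\|\mathbf b_i\|\le1.\tag{2}$$
We combine them by boosting, choosing a new partition in each round. Appendix B gives the algorithm.

**Theorem 5.** *Let $M\ge N$, and let $\mathcal D$ be realizable at a common ratio $\rho$ in any dimension. For fixed $\rho$, Algorithm 1 runs in time polynomial in $M$. Its output $\bar f$ is antisymmetric in $(i,j)$, and with probability at least $1-\delta$,*
$$\mathbb P_{t\sim\mathcal D}[\bar f(t)\le0]\le\Big(\frac{\ln M}{\rho}\Big)^{C/\rho^2}\sqrt{\frac NM}+C\sqrt{\frac{\ln(2/\delta)}{M}} .$$

The proof is in Appendix C.3. For fixed $\rho$, accuracy and confidence, $N\operatorname{polylog}N$ comparisons suffice, with no assumption on which users compare which items.

## 5 Conclusion

We determined the sample complexity associated with every profile of relative perturbation magnitudes. Proportional magnitudes control generalization without weight decay, and they can succeed from linearly many comparisons where comparable magnitudes fail with quadratically many. At a fixed ratio, robustly realizable preferences can also be learned efficiently from nearly linear data.

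**Limitations.** Corollary 1 and Theorem 3 concern minimizers of (1) with exact inner optimization. They make no claim about gradient descent. Theorem 3 is a worst-case result with a small constant, and it does not apply in low dimension. Theorem 5 needs noise-free data, its bound is exponential in $\rho^{-2}$, and its predictions need not be transitive. We report no experiments.

## A Related Work

### A.1 Adversarial Collaborative Filtering

The link between a user's magnitude and norm comes from Zhang et al. [1]. Perturbations scaled to the parameters also appear in ASAM [9]. Chen et al. [4] give a PAC-Bayes bound for ACF whose complexity term increases with $\|\Theta\|^2/\epsilon^2$. Theorem 1 has no dependence on item norms.

### A.2 Learning from Comparisons

Srebro and Shraibman [5] prove generalization bounds for matrices of bounded max-norm or trace norm. Park et al. [6] treat comparisons under a nuclear-norm bound and balanced sampling. For embeddings in the unit ball, $z_t>2\rho$ implies robustness, so Theorem 1 contains the max-norm margin bound for comparisons. Hazan et al. [16] give an efficient improper learner for a single ranking.

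The closest scale-free results concern distance triplets on $n$ points with a multiplicative margin $\alpha$. Alon et al. [7] place the sample complexity between $\Omega(n/\alpha)$ and $\tilde O(n/\alpha^2)$, and Arvanitakis et al. [8] obtain the optimal VC dimension. The common-ratio case of Theorems 1 and 2 is a counterpart of those results for inner-product rankings. To our knowledge, the personalized capacity, the separation and the efficient learner are new.

### A.3 Origins of the Techniques

Theorem 1 combines random hyperplanes [10] with margin bounds for voting classifiers [11]. The links in Theorem 3 are modeled on multiscale instances for maximum acyclic subgraph [12]. The logarithmic margin of nested sets in Theorem 4 is due to Forster et al. [13]. Theorem 5 uses expander decomposition [14], boosting [11], and the kernel expansion of the error function [15].

## B Methodology

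Put $\phi=1/(4\log_2(8M))$, $\kappa=\phi^2/2$ and $\gamma=(\rho/\ln M)^{C/\rho^2}$, with $C$ sufficiently large.

**Algorithm 1.** Start with uniform weights $q_t$ on the sample. Repeat the following steps $T=\lceil8\gamma^{-2}\ln M\rceil$ times.

1. Form a graph on the items, with an edge $\{i,j\}$ of weight $q_t$ for each triple having $q_t\ge1/(4M)$.
2. Partition it recursively. In each induced subgraph, turn isolated vertices into singletons. If the normalized Laplacian of the remainder has spectral gap below $\kappa$, split it along a Cheeger sweep cut of conductance at most $\phi$.
3. For this partition, maximize $\sum_tq_tf(t)$ over predictors (2) to additive accuracy $\gamma$. This is an SDP, and the sum runs over the whole sample.
4. Multiply each $q_t$ by $e^{-\gamma f(t)/2}$ and renormalize.

Return the average $\bar f$ of the $T$ predictors.

## C Proofs

For a class $\mathcal F$ of functions on triples, let $\mathfrak R(\mathcal F)=\mathbb E\sup_{f}\sum_t\sigma_tf(t)$, where the $\sigma_t$ are independent uniform signs.

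**Fact 1** ([17, 18]).

(a) If $\mathcal F$ takes values in $[0,1]$, then with probability at least $1-\delta$, every $f\in\mathcal F$ satisfies
$$\mathbb E_{\mathcal D}f\le\frac1M\sum_tf(t)+\frac{2\mathfrak R(\mathcal F)}M+3\sqrt{\frac{\ln(2/\delta)}{2M}}.$$

(b) Taking convex combinations, or applying a 1-Lipschitz function in each coordinate, does not increase $\mathfrak R$.

(c) $\mathfrak R$ is at most $\sqrt{\pi/2}$ times the same average with standard Gaussians. The Gaussian average is at most $C\sqrt{kM}$ for a binary class of VC dimension at most $k$. It is at most $\sqrt{2M\ln|\mathcal F|}$ for a finite class with values in $[-1,1]$.

**Fact 2** (see [10]). Let $A(u,i,j)$ be the arcsine of the cosine similarity of $\mathbf u$ and $\mathbf v_i-\mathbf v_j$, with $A=0$ if either vanishes. For a standard Gaussian vector $\mathbf g$ and $\operatorname{sgn}0=0$,
$$A(u,i,j)=\frac\pi2\,\mathbb E\big[\operatorname{sgn}\langle\mathbf g,\mathbf u\rangle\,\operatorname{sgn}\langle\mathbf g,\mathbf v_i-\mathbf v_j\rangle\big].$$

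Note that $A(t)$ has the sign of $z_t$, and that $A(t)>\rho_u$ on robust triples.

### C.1 Proofs for Section 3.1

**Proof of Theorem 1.** Fix $w\in\{1,\dots,m\}^n$, which determines $h$ and $\Lambda$. Let $B$ be the set of users with $w_u>h$ or $w_u=m$. At most $h$ users have $w_u>h$, so $m|B|\le\Lambda$. Define
$$f_\Theta(t)=\begin{cases}\mathbb I[z_t\le0],&u\in B,\\ \min\{1,(1-\sqrt{w_u}A(t))_+\},&u\notin B.\end{cases}$$
For any $\rho$ that produces this $w$, users outside $B$ have $\rho_u\ge w_u^{-1/2}$. Hence
$$\mathbb I[z_t\le0]\le f_\Theta(t)\le\mathbb I[t\text{ is not }\rho\text{-robust}].$$
We bound $\mathfrak R$ separately on the two sets of users. Let $M_u$ be the number of triples of user $u$.

The functions $(i,j)\mapsto\mathbb I[x_i\le x_j]$, with $x\in\mathbb R^m$, are homogeneous halfspaces and have VC dimension at most $m$. So the users in $B$ contribute at most
$$C\sum_{u\in B}\sqrt{mM_u}\le C\sqrt{m|B|M}\le C\sqrt{\Lambda M}.$$

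For the remaining triples, put $y_t(x)=\operatorname{sgn}(x_i-x_j)$. By Facts 1(b), 2 and 1(c), their contribution is at most
$$C\,\mathbb E\sup_{s\in\{0,\pm1\}^n,\ x\in\mathbb R^m}\ \sum_tg_t\sqrt{w_u}\,s_u\,y_t(x),$$
with independent standard Gaussians $g_t$. Here $w_u\le h$, so
$$w_u(s_uy_t-s_u'y_t')^2\le2w_u(s_u-s_u')^2+2h(y_t-y_t')^2.$$
By the Sudakov–Fernique inequality, the expectation is at most
$$\sqrt2\,\mathbb E\sup_s\sum_tg_t\sqrt{w_u}\,s_u+\sqrt{2h}\,\mathbb E\sup_x\sum_tg_ty_t(x)\le C\sum_u\sqrt{w_uM_u}+C\sqrt{hmM}.$$
For the second term we wrote $y_t$ as a difference of two halfspace indicators. Cauchy–Schwarz now gives $\mathfrak R\le C\sqrt{\Lambda M}$.

Apply Fact 1(a) to each $w$ with failure probability $\delta\,2^{-\sum_uw_u}$. These probabilities sum to at most $\delta$, and $\sum_uw_u\le\Lambda$. ∎

**Proof of Theorem 2.** Arrange the items into $\lfloor m/2\rfloor$ disjoint pairs. The difference vectors of these pairs can be chosen freely. We give two sets of comparisons for which every choice of outcomes can be made $\rho$-robust.

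First, let user $u$ compare the first $k_u=\min\{\lfloor m/2\rfloor,\lceil\rho_u^{-2}\rceil-1\}\ge w_u/3$ pairs. Give pair $r$ the difference $\mathbf e_r$, and set $\mathbf u=\sum_{r\le k_u}\pm\mathbf e_r$ with the required signs. Each cosine equals $k_u^{-1/2}>\rho_u$.

Second, choose $h'=\max\{1,h-1\}$ users with $\rho_u^{-2}>h'$, and let each compare all pairs. Give them orthonormal embeddings, and give each pair the appropriate signed sum of these as its difference. Each cosine equals $(h')^{-1/2}>\rho_u$. This set contains at least $mh/6$ comparisons.

One of the two sets has size $k\ge\Lambda/9$. In binary classification on $k$ points, every learner has expected excess error at least $c\min\{1,\sqrt{k/M}\}$ over the Bayes rule for some distribution [19, Chapter 14]. Here the Bayes rule has a robust realization, so its error is at least $\inf\operatorname{err}_\rho$. ∎

**Proof of Corollary 1.** Take a realizing embedding. Normalize the genuine users appearing in the sample, multiply the items by $s$, and set the fake users to zero. On a genuine triple, with the unscaled item vectors,
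$$z_t^{\rm adv}\ge s\big(\langle\mathbf u,\mathbf v_i-\mathbf v_j\rangle-\rho_u\|\mathbf v_i-\mathbf v_j\|\big)-4,$$
which tends to infinity with $s$. A fake user has magnitude zero, so each fake triple costs $(1+\lambda)\ln2$. Thus $\inf\mathcal L\le(1+\lambda)M'\ln2$.

For any $\Theta$, a non-robust triple has $z_t^{\rm adv}\le0$ and costs at least $\lambda\ln2$. This bounds $\widehat{\operatorname{err}}_\rho$ on the genuine sample, and Theorem 1 completes the proof. ∎

### C.2 Proofs for Section 3.2

#### C.2.1 Proof of Theorem 3

In this subsection $C$ may depend on $\lambda$. We fix a sufficiently small $\beta=\beta(\lambda)\le1/400$ and let $L=2^k\to\infty$.

**The distribution.** There are two disjoint blocks. Each has $L$ users and items $a_x,b_x$ for $x\in\{0,1\}^k$. Order the strings lexicographically, and order the items by $a_x\succ b_x\succ a_y$ for $x<y$. Draw a triple of one of three types, with a uniform user from the relevant block.

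- With probability $1-2\beta$, draw a *rung* $(u,a_x,b_x)$ in block I, with $x$ uniform.
- With probability $\beta$, draw a *link* $(u,b_x,a_y)$ in block I. Choose $r\in\{1,\dots,k\}$ uniformly, and give $x,y$ a common uniform prefix of length $r-1$. Set $x_r=0$ and $y_r=1$. All later bits are independent and uniform.
- With probability $\beta$, draw $(u,a_x,b_x)$ in block II, with $x$ uniform.

In dimension one, $\mathbf u=1$ and item values decreasing along the order make every cosine equal to one. The two endpoint laws of a link average to the uniform law, so each has point masses at most $2/L$.

By Chernoff bounds, the following hold with probability $1-o(1)$:

- each user and item of block I appears at most $2M/L$ times;
- each user–item pair of block I appears at most $\ln L$ times;
- there are at most $2\beta M$ links;
- each user and item of block II appears at most $2\beta M/L$ times.

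We first show that a score matrix that fits the rungs with small nuclear norm must misrank links.

**Proposition 1.** *There is an absolute $\eta\in(0,1)$ such that the following holds with probability $1-o(1)$. Let $X$ be any score matrix for block I with $\|X\|_*\le\eta\sqrt{ML}$, such that $X_{ui}-X_{uj}\le1$ on at most $\eta M$ training rungs. Then $X$ misranks a random link with probability at least $0.01$.*

**Proof.** Consider an $L\times L$ matrix with independent centered Gaussian entries of standard deviations $s_{ux}$. By [20, Theorem 3.1], its expected norm is at most
$$C\Big(\max_u\|s_{u\cdot}\|+\max_x\|s_{\cdot x}\|+\max_{u,x}s_{ux}\sqrt{\ln L}\Big).$$
The counts above therefore give
$$\mathbb E\Big\|\sum_{\text{rungs}}g_t\,\mathbf e_u(\mathbf e_i-\mathbf e_j)^\top\Big\|\le C\big(\sqrt{M/L}+\ln L\big)\le C\sqrt{M/L}.$$
On rungs, use the loss that decreases linearly from 1 at score gap $1/2$ to 0 at gap 1, and is constant outside this range. Set it to zero on other triples. By norm duality and Fact 1, this class has $\mathfrak R\le C\eta M$. Hence a random rung has gap at most $1/2$ with probability at most $C\eta$. The constants here are absolute.

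For uniform $(u,x)$, let $Y=\lfloor2X_{u,a_x}\rfloor$. Since $\|X\|_F\le\|X\|_*$, we have $\mathbb EY^2\le2+8M/L\le CL$. An integer variable has entropy at most $\frac12\ln(2\pi e(\mathbb EY^2+1/12))$. By the chain rule for mutual information,
$$\sum_{r=1}^kI(Y;x_r\mid u,x_{<r})\le H(Y)\le\frac k2\ln2+C.$$
Given $(u,r,x_{<r})$, let $P_0,P_1$ be the laws of $Y$ for $x_r=0,1$, and let $\tau$ be their total variation distance. By Pinsker's inequality, the corresponding information is at least $\tau^2/2$. Averaging gives $\mathbb E\tau^2\le\ln2+o(1)$, so $\mathbb E\tau\le0.84$ for large $L$.

On a random link, $Y$ and $Y'=\lfloor2X_{u,a_y}\rfloor$ are conditionally independent with laws $P_0,P_1$. These laws share a submeasure of mass $1-\tau$. Symmetry on that submeasure gives
$$\mathbb P[Y\le Y']\ge\tfrac12\mathbb E(1-\tau)^2\ge0.0128.$$
If the link is correctly ranked and the rung at $(u,x)$ has gap above $1/2$, then $Y>Y'$. The link error is therefore at least $0.0128-2C\eta$, which exceeds $0.01$ for small $\eta$. ∎

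The loss (1) is a sum over the two blocks, which share no parameters. Let $J$ be its infimum on block I.

**Proposition 2.** *With probability $1-o(1)$, for all comparable magnitudes, all $\mu\ge0$ and all $g\ge1$,*
$$J\le C\big[Me^{-g}+(\beta M+\mu L)(g+\epsilon^2)\big],\tag{3}$$
$$J\le C\big[Me^{-g}+\mu\big(\epsilon^2\beta M+g\sqrt{\beta ML}\big)\big].\tag{4}$$

**Proof.** We use
$$z_t^{\rm adv}\ge z_t-\epsilon\|\mathbf v_i-\mathbf v_j\|-2\epsilon\|\mathbf u\|-2\epsilon^2.\tag{5}$$

For (3), put $s=5\epsilon+\sqrt g$ and $\mathbf u=\mathbf v_{a_x}=-\mathbf v_{b_x}=s\mathbf e_0$. By (5), rungs have $z_t^{\rm adv}\ge s^2\ge g$ and links have $z_t^{\rm adv}\ge-3s^2$. Since $\|\Theta\|^2=3Ls^2$, (3) follows.

For (4), we memorize the links. Direct each training triple of $u$ from its preferred item to the other item. Let $\psi_{ui}$ be the largest number of links on a directed path from $i$ in this acyclic graph.

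Condition on the sequence of sampled users, with each user of block I appearing at most $2M/L\le L$ times. A triple of $u$ is a rung leaving a given item with probability at most $1/L$. It is a link leaving that item with probability at most $4\beta/L$. Paths alternate between the two types and use distinct triples. Counting paths gives
$$\mathbb P[\psi_{ui}\ge r]\le\theta^r,\qquad\theta=8\beta M/L^2\le0.01.$$
Hence $\mathbb E\psi_{ui}^2\le C\theta$, and all $\psi_{ui}\le\ln L$ with probability $1-o(1)$. Different users are conditionally independent. Since $M/L\ge\ln^4L$, a Chernoff bound for the variables $\min\{\psi_{ui}^2,\ln^2L\}$ gives, with probability $1-o(1)$,
$$1+9\sum_u\psi_{ui}^2\le D:=C\beta M/L\qquad\text{for every }i.$$

In $\mathbb R^{L+1}$ define
$$\mathbf p_u=\mathbf e_0+\mathbf e_u,\qquad\mathbf q_i=\pm\mathbf e_0+3\sum_u\psi_{ui}\mathbf e_u,$$
with the plus sign for the items $a_x$. Along a training rung $\psi_{ui}\ge\psi_{uj}$, and along a training link $\psi_{ui}\ge\psi_{uj}+1$. In both cases $\langle\mathbf p_u,\mathbf q_i-\mathbf q_j\rangle\ge1$.

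If $d<L+1$, apply the Johnson–Lindenstrauss lemma. It changes each inner product by at most $1/(4\sqrt{2D})$ times the product of the norms, using $CD\ln L$ dimensions. For small $\beta$ this number is at most $d$. In either case we obtain vectors in $\mathbb R^d$ with
$$\|\mathbf p_u\|\le2,\qquad\|\mathbf q_i\|\le2\sqrt D,\qquad\langle\mathbf p_u,\mathbf q_i-\mathbf q_j\rangle\ge\tfrac12\tag{6}$$
on all training triples of block I.

Set $\mathbf u=s\sqrt D\,\mathbf p_u$ and $\mathbf v_i=s\mathbf q_i$, where $s=40\epsilon+2\sqrt g\,D^{-1/4}$. Then (5) gives $z_t^{\rm adv}\ge s^2\sqrt D/4\ge g$. Also $\|\Theta\|^2\le12Ls^2D$, which proves (4). ∎

**Proof of Theorem 3(a).** Put $\mu_0=3(1+\lambda)\beta M/L$.

*Large weight decay.* Suppose $\mu>\mu_0$. Average over the two perturbations $\Delta_u=-\Delta_i=\Delta_j=\pm\epsilon_u\mathbf e_0$. This gives $z_t^{\rm adv}\le z_t-2\epsilon_u^2$, with equality at $\Theta=0$. Since $\ell$ is convex and decreasing, on block II we have
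$$\mathcal L(\Theta)-\mathcal L(0)\ge-\langle Z,UV^\top\rangle+\frac\mu2\|\Theta\|^2\ge\frac{\mu-\|Z\|}2\|\Theta\|^2.$$
Here $Z=\sum_t\alpha_t\mathbf e_u(\mathbf e_i-\mathbf e_j)^\top$, with $\alpha_t=\frac12+\lambda|\ell'(-2\epsilon_u^2)|\le1+\lambda$. The norm of $Z$ is at most the geometric mean of its largest absolute row and column sums, and hence at most $\mu_0$. Every minimizer thus vanishes on block II and has error at least $\beta$.

Now suppose $0<\mu\le\mu_0$, and let $\Theta$ minimize the loss on block I. Taking $g=\ln(1/\beta)$ in (3) gives
$$J\le C\sqrt\beta\,(1+\epsilon^2)M.\tag{7}$$
We will rescale the scores to a matrix $X$ with $\|X\|_*\le C\beta^{1/5}\sqrt{ML}$ and at most $C\beta^{1/5}M$ training gaps at most 1. For small $\beta$, Proposition 1 then gives error at least $\beta/100$.

*A sufficient condition.* Such an $X$ exists whenever
$$\epsilon>0\quad\text{and}\quad\|\Theta\|^2\le C\sqrt\beta\,\epsilon^2M.\tag{8}$$
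Indeed, let $\hat{\mathbf u}=\mathbf u/\|\mathbf u\|$ and $X_{ui}=4\langle\hat{\mathbf u},\mathbf v_i\rangle/\epsilon$. If $\mathbf u=0$, take any unit vector, since $\Theta$ errs on all of that user's triples anyway. Then
$$\|X\|_*\le4\sqrt L\,\|V\|_F/\epsilon\le C\beta^{1/4}\sqrt{ML}.$$
A gap at most 1 implies $\langle\hat{\mathbf u},\mathbf v_i-\mathbf v_j\rangle\le\epsilon_u$. The perturbation $\Delta_u=-\Delta_i=\Delta_j=\epsilon_u\hat{\mathbf u}$ then gives $z_t^{\rm adv}\le-\epsilon_u^2$. Such a triple costs at least $\lambda\ell(-\epsilon^2/16)\ge(1+\epsilon^2)/C$. By (7), there are at most $C\sqrt\beta M$ of them.

*The case $\mu>\sqrt{M/L}$.* By (7),
$$\|\Theta\|^2\le2J/\mu\le C\sqrt\beta\,(1+\epsilon^2)\sqrt{ML}.$$
If $\epsilon>1$, then (8) holds. Otherwise take $X=UV^\top$. Its nuclear norm is at most $\|\Theta\|^2/2$, and at most $J/\ell(1)\le C\sqrt\beta M$ gaps are at most 1.

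*The case $\mu\le\sqrt{M/L}$.* Define $g$ by $Me^{-g}=\mu\sqrt{\beta ML}$, so that $g\ge\frac12\ln(1/\beta)\ge1$. By (4),
$$J\le C\mu\big(\epsilon^2\beta M+g\sqrt{\beta ML}\big).$$
If the first term is the larger, then (8) holds. Otherwise $\|\Theta\|^2\le Cg\sqrt{\beta ML}$ and $J\le CgMe^{-g}$. Take $X=(2/g)UV^\top$. Its nuclear norm is at most $C\sqrt{\beta ML}$, and the number of gaps at most 1 is bounded by
$$J/\ell(g/2)\le Cge^{-g/2}M\le C\beta^{1/5}M.$$
This covers all cases, with $c_\lambda=\beta/100$. ∎

**Proof of Theorem 3(b).** Use the vectors (6) on block I and the true order on block II. Multiply all vectors by $s\to\infty$. By (5), the loss tends to zero. The matrix $X_{ui}=4\langle\mathbf p_u,\mathbf q_i\rangle$ has training gaps at least 2 and nuclear norm at most $C\sqrt{\beta ML}$, so Proposition 1 applies. ∎

#### C.2.2 Proof of Theorem 4

Let $k=\lceil\log_2m\rceil$. For a $k$-bit integer $r$, define two vectors indexed by nonempty binary strings of length at most $k$. The vector $P(r)$ is the indicator of the prefixes of $r$. To form $Q(r)$, flip the last bit of each prefix. Put $+1$ at the resulting string if it ends in 1, and $-1$ otherwise. Both vectors have norm $\sqrt k$. Only the first differing bit contributes to their inner product, so
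$$\langle P(r),Q(r')\rangle=\operatorname{sgn}(r-r').$$

For a Gaussian vector $\mathbf g$, let $r_i$ count the items $j$ with $\langle\mathbf g,\mathbf v_j\rangle<\langle\mathbf g,\mathbf v_i\rangle$. Let $a_u$ be a lowest-scored item in $S_u$, and let $b_u$ be a highest-scored item outside it. In the Hilbert space of square-integrable vector functions of $\mathbf g$, define
$$\mathbf v_i'=\frac{P(r_i)}{\sqrt k},\qquad\mathbf u'=\operatorname{sgn}\langle\mathbf g,\mathbf u\rangle\,\frac{Q(r_{a_u})+Q(r_{b_u})}{2\sqrt k}.$$
These finitely many vectors have norm at most one. By Fact 2,
$$\pi k\,\langle\mathbf u',\mathbf v_i'\rangle=A(u,i,a_u)+A(u,i,b_u).$$
For $i\in S_u$, the first term is nonnegative and the second exceeds $\rho$. For $i\notin S_u$, the first is below $-\rho$ and the second is nonpositive. This proves the bound.

For sharpness, take $S_u=\{1,\dots,u\}$ for $1\le u<m$. These sets are robustly realized in dimension one for every $\rho<1$. Suppose unit-ball embeddings have all gaps at least $2\gamma$, and let $\tau_u\in[-1,1]$ be the midpoint of the gap of user $u$. Then
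$$c\gamma m\ln m\le\sum_{u,i}\frac{\langle\mathbf u,\mathbf v_i\rangle-\tau_u}{u-i+1/2}\le2\pi m.$$
The upper bound holds because the matrix $(1/(u-i+1/2))$ has norm at most $\pi$ by Hilbert's inequality, and the numerators are inner products of vectors of norm at most $\sqrt2$. Thus $\gamma=O(1/\log m)$. ∎

### C.3 Proofs for Section 4

**Proposition 3.** *If some embedding makes the whole sample robust at the common ratio $\rho$, then in every round the SDP has value at least $2\gamma$.*

**Proof.** Fix such an embedding, normalizing the users that appear in the sample. We construct a feasible solution.

*Step 1: the parts retain constant weight.* The graph has total edge weight $W\ge3/4$. Charge each cut to the vertices on its smaller side, in proportion to their current degrees. Whenever a vertex is charged, the volume of its part at least halves. Positive volumes lie between $1/(4M)$ and 2. The total cut weight is therefore at most $2W\phi\log_2(8M)=W/2$.

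*Step 2: each part has a useful scale.* Consider a non-singleton part. Let $W_0$ be its internal edge weight and $\nu$ its normalized degree measure. Items with the same embedding form an independent set, so they have $\nu$-mass at most $1/2$.

Among closed balls centered at an item of the part and having mass at least $2/3$, choose one of least radius $R$. Then $R>0$. Let $\mathbf o$ be its center, and put $\mathbf y_i=(\mathbf v_i-\mathbf o)/R$. By minimality, for independent $i,j\sim\nu$, the event
$$\|\mathbf y_i\|\le1,\qquad\|\mathbf y_i-\mathbf y_j\|\ge1$$
has probability at least $2/9$.

Define $\chi(\mathbf y)=\min\{1,(2-\|\mathbf y\|)_+\}$ and $\Phi(\mathbf y)=\chi(\mathbf y)(1,\mathbf y)$. On this event, $\|\Phi(\mathbf y_i)-\Phi(\mathbf y_j)\|\ge1/4$. If $\chi(\mathbf y_j)\le3/4$, the first coordinate shows this. Otherwise $\|\mathbf y_i-\chi(\mathbf y_j)\mathbf y_j\|\ge3/4-1/4$. The spectral gap now gives
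$$\sum_tq_t\|\Phi(\mathbf y_i)-\Phi(\mathbf y_j)\|^2\ge\kappa W_0\,\mathbb E_{i,j\sim\nu}\|\Phi(\mathbf y_i)-\Phi(\mathbf y_j)\|^2\ge c\kappa W_0,$$
where the sum runs over the edges of the part.

For any sample triple inside a part, put
$$\omega_t=\min\{1,\|\mathbf y_i-\mathbf y_j\|\}\cdot\mathbb I\big[\min\{\|\mathbf y_i\|,\|\mathbf y_j\|\}\le2\big].$$
The map $\Phi$ is bounded, Lipschitz, and zero outside the ball of radius 2. So its squared increment is at most $C\omega_t$. Summing over the parts gives
$$\sum_{t\text{ inside parts}}q_t\omega_t\ge c\kappa.\tag{9}$$

*Step 3: bounded scores that nearly preserve every comparison.* Let $K\ge1$, and define
$$Q(\mathbf y)=4\sqrt K+\frac\rho2\|\mathbf y\|,\qquad\varphi_u(\mathbf y)=\frac{\langle\mathbf u,\mathbf y\rangle}{Q(\mathbf y)},\qquad G_{ui}=\operatorname{erf}\big(\sqrt K\varphi_u(\mathbf y_i)\big).$$
Set $\mathbf y_i=0$ for singletons. Take a triple inside a part, and let $x=\rho\|\mathbf y_i-\mathbf y_j\|/2$. Robustness gives $\langle\mathbf u,\mathbf y_i-\mathbf y_j\rangle\ge2x$, while $|Q(\mathbf y_i)-Q(\mathbf y_j)|\le x$. Hence, for every $|\tau|\le1$,
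$$Q(\mathbf y_i)\big(\varphi_u(\mathbf y_i)-\tau\big)\ge Q(\mathbf y_j)\big(\varphi_u(\mathbf y_j)-\tau\big)+x.\tag{10}$$

In particular, $\varphi_u(\mathbf y_j)\ge\tau$ implies $\varphi_u(\mathbf y_i)\ge\tau$. So the values of $\varphi_u$, clipped to $[-1,1]$, are weakly in the correct order. Clipping changes each $G_{ui}$ by at most $1-\operatorname{erf}\sqrt K\le e^{-K}$. Therefore $G_{ui}-G_{uj}\ge-2e^{-K}$.

If $\|\mathbf y_j\|\le2$, take $\tau=\varphi_u(\mathbf y_j)$, which satisfies $\sqrt K|\tau|\le1/2$. Since $Q(\mathbf y_i)\le5\sqrt K+x$, inequality (10) gives
$$\sqrt K\big(\varphi_u(\mathbf y_i)-\tau\big)\ge\frac{\sqrt K\,x}{5\sqrt K+x}\ge\frac{\rho\,\omega_t}{11}.$$
The derivative of erf is bounded below on $[-1,1]$, so $G_{ui}-G_{uj}\ge c\rho\omega_t$. If $\|\mathbf y_i\|\le2$, the same conclusion follows with $\tau=\varphi_u(\mathbf y_i)$.

Combine these bounds with (9) and choose $K=\ln(C/(\rho\kappa))$. This gives
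$$\sum_{t\text{ inside parts}}q_t(G_{ui}-G_{uj})\ge c\rho\kappa.\tag{11}$$

*Step 4: factorization.* Write $G_{ui}=\operatorname{erf}(s\langle\mathbf u,\tilde{\mathbf y}_i\rangle)$, where $s=2\sqrt K/\rho$ and $\tilde{\mathbf y}_i=\rho\mathbf y_i/(2Q(\mathbf y_i))$ has norm at most one. The Taylor series $\operatorname{erf}(sx)=\sum_rc_rx^r$ satisfies
$$B:=\sum_r|c_r|\le2se^{s^2}\le\big(C/(\rho\kappa)\big)^{8/\rho^2}.$$
The vectors
$$\mathbf a_u=\bigoplus_r\sqrt{|c_r|/B}\;\mathbf u^{\otimes r},\qquad\mathbf b_i=\bigoplus_r\operatorname{sgn}(c_r)\sqrt{|c_r|/B}\;\tilde{\mathbf y}_i^{\otimes r}$$
have norm at most one and satisfy $\langle\mathbf a_u,\mathbf b_i\rangle=G_{ui}/B$. Their Gram matrix is feasible. By (11), its value is at least $c\rho\kappa/B\ge2\gamma$. ∎

**Proof of Theorem 5.** By Proposition 3, every round returns a predictor with $\sum_tq_tf(t)\ge\gamma$. Since $|f|\le1$, Hoeffding's lemma bounds each normalizing factor by $e^{-\gamma^2/2+\gamma^2/8}$. Every training triple therefore satisfies
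$$e^{-\gamma T\bar f(t)/2}\le Me^{-3\gamma^2T/8}.$$
By the choice of $T$, this gives $\bar f(t)\ge\gamma/2$.

Let $\mathcal F$ be the class of all predictors (2), over all partitions. For a fixed partition and fixed signs, $\sum_t\sigma_tf(t)$ is a bilinear form in the vectors $\mathbf a_u$ and $\mathbf b_i$. By Grothendieck's inequality, its supremum is at most a constant times its maximum over scalars $\pm1$. There are at most $m^m2^N$ choices of partition and scalars, so Fact 1(c) gives
$$\mathfrak R(\mathcal F)\le C\sqrt{MN\ln N}.$$
Apply Fact 1 to the convex hull of $\mathcal F$, with the loss $\min\{1,(1-2f/\gamma)_+\}$. This loss vanishes on the sample for $\bar f$. Hence
$$\mathbb P[\bar f(t)\le0]\le\frac C\gamma\sqrt{\frac{N\ln N}M}+C\sqrt{\frac{\ln(2/\delta)}M},$$
which is the stated bound because $M\ge N$.

Each round uses $O(m)$ eigenvector computations and one SDP of order $N$. The running time is polynomial in $M$ and $1/\gamma$, and $1/\gamma$ is polylogarithmic in $M$ for fixed $\rho$. ∎
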